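\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\smallskip\emph{Step #1.}}

\begin{document}

\title{\bf Orbital equivalence canonical forms for completely observable linear systems without control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We classify the completely observable systems $\dot x=Ax$, $w=Cx$ under homeomorphisms of the state space that preserve the observation and the oriented orbits, but need not preserve time. If $\rank CA\ge2$, or if $A$ has a nonreal eigenvalue, the system is determined up to linear equivalence and a constant time scale. For a scalar observation and real eigenvalues, the only invariants are the signs and multiplicities of the eigenvalues, listed in increasing order of the eigenvalues. This gives $(n+2)2^{n-1}$ classes in dimension $n$. We also classify the remaining completely observable systems, and find all structurally stable systems of dimension at least two.
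\end{abstract}

\noindent{\bf Mathematics Subject Classification.} Primary 93B10; Secondary 93B17, 37C15, 41A50.

\section{Introduction and main results}

We consider the linear system with observation
\begin{equation}\label{sys}
\dot x(t)=Ax(t),\qquad w(t)=Cx(t),\qquad t\in\R,
\end{equation}
where $A\in\R^{n\times n}$ and $C\in\R^{p\times n}$, and write it as $(A,C)$. It is completely observable if $w\equiv0$ implies $x(0)=0$.

The topological classification of linear ODEs is due to Kuiper \cite{Ku} and Ladis \cite{La}, and that of linear control systems to Willems \cite{Wi}. Li and Zhang \cite{LZ} studied \eqref{sys} under homeomorphisms that preserve both the observation and time. They proved that two completely observable systems which are equivalent in this sense are linearly equivalent \cite[Theorem 1.1]{LZ}. Their proof differentiates the observation with respect to time.

We ask what remains of this theorem when the observer has no clock, and so knows only the values of $w$ and the order in which they occur. For linear ODEs without observation, little is lost with the clock: orbit equivalence implies conjugacy after a constant rescaling of time (see Berger and Wynne \cite[Theorem 1.1]{BW}). We show that the corresponding statement for \eqref{sys} is false, and we determine exactly when it holds for completely observable systems. We know of no earlier treatment of this question.

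\begin{definition}\label{def}
Systems $(A_1,C_1)$ and $(A_2,C_2)$ with the same $n$ and $p$ are \emph{orbitally equivalent} if there is a homeomorphism $H$ of $\R^n$ such that
\begin{enumerate}
\item[i)] $C_2H(x)=C_1x$ for all $x$;
\item[ii)] for each $x$ there is an increasing homeomorphism $\tau_x$ of $\R$ with $\tau_x(0)=0$ and $H(e^{A_1t}x)=e^{A_2\tau_x(t)}H(x)$ for all $t$.
\end{enumerate}
\end{definition}

\begin{remark}
The equivalence of \cite{LZ} is the case $\tau_x(t)\equiv t$. Omitting i) gives the orbit equivalence of \cite{BW}.
\end{remark}

Our first result gives conditions under which the clock can be recovered, up to its unit.

\begin{theorem}\label{T1}
Let $(A_1,C_1)$ be completely observable. Assume that $\rank C_1A_1\ge2$ or that $A_1$ has a nonreal eigenvalue. Then $(A_2,C_2)$ is orbitally equivalent to $(A_1,C_1)$ if and only if
\[
A_2=\kappa P^{-1}A_1P,\qquad C_2=C_1P
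\]
for some $\kappa>0$ and some nonsingular matrix $P$.
\end{theorem}

\begin{definition}
Let $\chi$ be a polynomial whose roots $\lambda_1<\dots<\lambda_r$ are all real, with multiplicities $m_1,\dots,m_r$. The \emph{type} of $\chi$ is the sequence $\big((\operatorname{sgn}\lambda_j,m_j)\big)_{j=1}^r$.
\end{definition}

\begin{theorem}\label{T2}
Let $p=1$, and let $(A_1,C_1)$ be completely observable with only real eigenvalues. Then $(A_2,C_2)$ is orbitally equivalent to $(A_1,C_1)$ if and only if it is completely observable, it has only real eigenvalues, and the two characteristic polynomials have the same type.
\end{theorem}

\begin{example}
Consider completely observable systems with $n=3$ and $p=1$. The spectra $\{-1,-2,-3\}$ and $\{-1,-\pi,-100\}$ give orbitally equivalent systems. The spectra $\{-1,-1,-2\}$ and $\{-1,-2,-2\}$ do not. Neither do $\{-1\pm i,-2\}$ and $\{-1\pm i,-3\}$. If the observation is ignored, all six flows are topologically conjugate.
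\end{example}

Two completely observable cases remain. If $CA=0$, then $A=0$ and the range $\ran C$ is a complete invariant. If $\rank CA=1$, choose linear coordinates $(w,c)\in\R\times\R^q$ on $\ran C$ such that $\ran CA=\{c=0\}$. By Lemma \ref{normal}, the observations are then exactly the pairs $(w(t),c)$ with $c$ constant and
\begin{equation}\label{nf}
\psi(D)w=\ell(c),\qquad D=d/dt,
\end{equation}
for a monic polynomial $\psi$ and a linear functional $\ell$.

\begin{theorem}\label{T3}
Let $(A_j,C_j)$, $j=1,2$, be completely observable, with only real eigenvalues and $\rank C_jA_j=1$. They are orbitally equivalent if and only if $\ran C_1=\ran C_2$, $\ran C_1A_1=\ran C_2A_2$ and, in common coordinates $(w,c)$,
\begin{enumerate}
\item[i)] $\psi_1$ and $\psi_2$ have the same type;
\item[ii)] $(\psi_2(0),\ell_2)=\gamma\,(\psi_1(0),\ell_1)$ for some $\gamma>0$.
\end{enumerate}
\end{theorem}

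These results cover all completely observable systems. Unobservable systems are not classified here, but the next statement needs no observability assumption. Call a system \emph{structurally stable} if it is orbitally equivalent to all nearby systems.

\begin{corollary}\label{stab}
For $n\ge2$, system \eqref{sys} is structurally stable if and only if $p=1$, the system is completely observable, and $A$ has $n$ distinct nonzero real eigenvalues.
\end{corollary}

Theorem \ref{T2} is related to Davis's theorem that the alternating extreme values of a polynomial can be prescribed \cite{Da}, to its extension to Chebyshev systems \cite{FS}, and to Marde\v si\'c's work on Chebyshev unfoldings \cite{Ma}. Here we need a single homeomorphism that matches all signals, including those whose extrema merge or escape to infinity. We obtain it by Moser's path method \cite{Mo} and Michael's selection theorem \cite{Mi}. Lemma \ref{sandwich} is a sandwich theorem of a known kind, compare \cite{Wa}.

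Section \ref{S2} contains preliminaries. Section \ref{S3} treats the case $\rank CA\ge2$. Sections \ref{S4} and \ref{S5} treat a scalar observation with nonreal and with real eigenvalues. Section \ref{S6} completes the proofs and lists canonical forms.

\section{Orbital equivalence and output signals}\label{S2}

\begin{lemma}\label{basic}
Let $H$ be an orbital equivalence.
\begin{enumerate}
\item[1)] It preserves $\ran C$, $\ran CA$ and complete observability.
\item[2)] Away from the equilibria, $\tau_x(t)$ is unique and is continuous in $(x,t)$.
\end{enumerate}
\end{lemma}

\pf 1) The space $\ran C$ is the set of observed values, and $\ran CA$ is spanned by the differences $w(t)-w(0)$. Also, $H$ matches the states whose observation vanishes identically.

2) The map $H$ matches the equilibria. The periods of any other point form a discrete group. This gives uniqueness, and hence $\tau_x(t+s)=\tau_x(t)+\tau_{e^{A_1t}x}(s)$. Near $H(x_0)$ choose a smooth function $\sigma$ whose derivative along the second flow is $1$. For $(x,t)$ near $(x_0,0)$ we have $\tau_x(t)=\sigma(H(e^{A_1t}x))-\sigma(H(x))$, which is continuous. The preceding identity extends continuity to all $t$. \qed

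For a completely observable system we identify the state $x$ with the \emph{signal} $w(t)=Ce^{At}x$. The state space becomes a finite dimensional space $E$ of functions. Its topology is that of locally uniform convergence, the flow is $T_sw=w(\cdot+s)$, and the observation is $w(0)$. Two such systems are linearly equivalent exactly when their signal spaces coincide. Replacing $A$ by $\kappa A$ replaces $E$ by $\delta_\kappa E$, where $\delta_\kappa w(t)=w(\kappa t)$.

An orbital equivalence $H:E\to\tilde E$ fixes the constant signals and satisfies
\[
H(T_tw)=T_{\tau_w(t)}Hw,\qquad (Hw)\circ\tau_w=w .
\]
For $p=1$ we have $E=\ker\chi(D)$, where $\chi$ is the characteristic polynomial of $A$.

\begin{lemma}\label{normal}
If $(A,C)$ is completely observable and $\rank CA=1$, then $E$ is given by \eqref{nf}, and the characteristic polynomial of $A$ is $\zeta^q\psi(\zeta)$.
\end{lemma}

\pf The component $c$ of a signal is constant, and it takes every value in $\R^q$. So $\{w:(w,0)\in E\}$ is a translation invariant space of dimension $n-q\ge1$, and it equals $\ker\psi(D)$ for a monic $\psi$. If $(w,c)\in E$, then $(w',0)\in E$, so $\psi(D)w$ is constant. This constant depends linearly on the signal and vanishes when $c=0$, so it has the form $\ell(c)$. By dimension, \eqref{nf} describes $E$. Finally, $D$ acts as zero on the quotient of $E$ by $\{c=0\}$. \qed

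\begin{lemma}\label{crit}
Let $H:\ker\chi(D)\to\ker\tilde\chi(D)$ be an orbital equivalence.
\begin{enumerate}
\item[1)] If $\chi$ has a nonreal root, then so does $\tilde\chi$.
\item[2)] If all critical points of $w$ are nondegenerate, then so are those of $Hw$, and $\tau_w$ matches them.
\end{enumerate}
\end{lemma}

\pf Time changes match strict local extrema. A nonreal root exists exactly when some signal has infinitely many of them, which gives 1).

Suppose that $u=(Hw)'$ has a zero of order $m\ge2$ at $\tilde t$. Then $u/u''\sim(t-\tilde t)^2/(m(m-1))$. So $u-\varepsilon u''$ changes sign at two points that tend to $\tilde t$ as $\varepsilon\downarrow0$. The signals $H^{-1}(Hw-\varepsilon(Hw)'')$ tend to $w$ and, by Lemma \ref{basic}, have two extrema tending to $\tau_w^{-1}(\tilde t)$. Hence $w'=w''=0$ at that point. This proves 2). \qed

\section{Systems with $\rank CA\ge2$}\label{S3}

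\begin{proposition}\label{P3}
Let $H:E\to\tilde E$ be an orbital equivalence of completely observable systems with $\rank CA\ge2$. Then $\tilde E=\delta_\kappa E$ for some $\kappa>0$.
\end{proposition}

\pf \emph{Step 1.} The set $\bigcup_{z\in\C}e^{-Az}\ker_\C CA$ is a holomorphic image of a manifold of dimension at most $n-1$. So it lies in countably many complex submanifolds of positive codimension, and it meets $\R^n$ in a meagre set. This holds for both systems, and $H$ preserves meagre sets. Hence, for a dense set of $w\in E$, both $w$ and $\tilde w=Hw$ are immersions $\C\to\C^p$.

\step2 We show that $\tau=\tau_w$ is linear for such $w$. Since $\tilde w\circ\tau=w$, the function $\tau$ is real analytic and $\tau'>0$.

The germs of smooth complex curves in $\C^p$ form a space whose components are Riemann surfaces immersed in $\C^p$. It is Hausdorff by the identity theorem. The maps $w$ and $\tilde w$ lift to local biholomorphisms from $\C$ into the same component. This component is noncompact, so by uniformization and Liouville's theorem its universal cover is $\C$. Hence
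\[
w=W\circ f,\qquad \tilde w=W\circ\tilde f,\qquad f=\tilde f\circ\tau\ \text{ on }\R,
\]
where $W,f,\tilde f$ are entire, $f(0)=\tilde f(0)=0$, and $f',\tilde f'$ have no zeros.

Let $M(r,\cdot)$ denote the maximum modulus on $|z|=r$. P\'olya's inequality \cite{Po} states that $M(r,g\circ f)\ge M(cM(r/2,f),g)$ for entire $f,g$ with $f(0)=0$, where $c>0$ is absolute. Take for $g$ a nonconstant component of $W$. Then $M(R,g)$ grows at least linearly, so $f$ and $\tilde f$ have exponential type. By Hadamard's theorem, $f'$ and $\tilde f'$ are exponentials of affine functions. Taking moduli in $f'=(\tilde f'\circ\tau)\tau'$ and integrating, we get
\[
b\int_0^te^{as}\,ds=\tilde b\int_0^{\tau(t)}e^{\tilde as}\,ds
\]
with $a,\tilde a\in\R$ and $b,\tilde b>0$. Since $\tau$ is onto, comparison of the ranges gives either $a=\tilde a=0$, or $a\tilde a\neq0$ and $b/a=\tilde b/\tilde a$. In both cases $\tau$ is linear.

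\step3 By continuity, $Hw=\delta_{\kappa(w)}w$ for every nonconstant $w$, with $\kappa(\cdot)$ continuous and positive. Let $V$ be a complement of the constant signals in $E$, with an inner product. Then $\dim V\ge2$. It suffices to find $\kappa>0$ with $\delta_\kappa V\subset\tilde E$. Suppose there is none.

Choose a linear functional $\Lambda$ of finitely many derivatives at $0$ that vanishes on $\tilde E$ but not on $V$. Then
\[
\Lambda(\delta_\kappa w)=d(\kappa)\langle g(\kappa),w\rangle\qquad(w\in V),
\]
where $d$ is a nonzero polynomial and $g$ is a $V$-valued polynomial without zeros. Outside the finitely many proper subspaces $V\cap\delta_\kappa^{-1}\tilde E$ with $\kappa>0$ and $d(\kappa)=0$, we have $\langle g(\kappa(w)),w\rangle=0$. By continuity this holds on the whole unit sphere of $V$.

So $w\mapsto g(\kappa(w))$ is a tangent field without zeros, and it is homotopic in $V\setminus\{0\}$ to the inclusion of the sphere. But it factors through an interval, so it is null-homotopic. This is a contradiction. \qed

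\section{Scalar observation with a nonreal eigenvalue}\label{S4}

In this section $H:E=\ker\chi(D)\to\tilde E=\ker\tilde\chi(D)$ is an orbital equivalence. Time is scaled so that, for each of $\chi$ and $\tilde\chi$, the largest imaginary part of a root is $1$.

Write $E=E^{\rm f}\oplus E^{\rm s}$, where the \emph{fast} part $E^{\rm f}$ belongs to the roots with imaginary part $\pm1$ and the \emph{slow} part $E^{\rm s}$ to the other roots. Let $E_\gamma$ be the part belonging to the roots with real part $\gamma$, and define $E_{>\gamma}$ and $E_{\ge\gamma}$ accordingly. We use the same notation for $\tilde E$.

\begin{proposition}\label{P4}
We have $\chi=\tilde\chi$. Moreover, if $\varphi$ and $\tilde\varphi$ are linear functionals vanishing on $E^{\rm f}$ and $\tilde E^{\rm f}$, and $\tilde\varphi\circ H=\varphi$, then $\varphi=\tilde\varphi$.
\end{proposition}

We use two standard facts. The ring of analytic germs at a point is Noetherian. A point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small positive parameter (the curve selection lemma \cite{Lo}).

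\subsection{Critical values near a fastest oscillation}

Fix a root $\alpha+i$ of $\chi$ and put
\[
w_0(t)=\re\big((1+i\alpha)e^{(\alpha+i)t}\big),\qquad w_0'(t)=-(1+\alpha^2)e^{\alpha t}\sin t .
\]
The critical points of $w_0$ are the points $k\pi$, $k\in\mathbb Z$, with values $(-1)^ke^{\alpha k\pi}$. For $w$ near $w_0$, let $f_k(w)$ be the critical value of $w$ near $k\pi$. This is an analytic germ at $w_0$, with differential $v\mapsto v(k\pi)$.

Let $\mathcal N$ be the space of sequences $\big((-1)^kg(k\pi)\big)_k$, where $g$ is an exponential polynomial with real exponents. It contains $(v(k\pi))_k$ for all $v\in E^{\rm f}$. On the strip $|\operatorname{Im}\lambda|<1$, the map $\lambda\mapsto e^{\pi\lambda}$ is injective and omits the negative axis. Hence, for an exponential polynomial $v$ with exponents in this strip,
\begin{equation}\label{alias}
(v(k\pi))_k\in\mathcal N\quad\Longrightarrow\quad v=0 .
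\end{equation}

\begin{lemma}\label{arc}
1) Let $w_\varepsilon$ be an analytic arc in $E$ starting at $w_0$, and write $f_k(w_\varepsilon)=\sum_lb_l(k)\varepsilon^l$. Let $j\le\infty$ be the order in $\varepsilon$ of the slow part of $w_\varepsilon$. Then $b_l\in\mathcal N$ for $l<j$. If $j<\infty$ and the slow part is $\varepsilon^jv+\cdots$, then $b_j\in(v(k\pi))_k+\mathcal N$.

2) For $M$ large, the only solutions near $w_0$ of the equations $f_k(w)=f_k(w_0)$, $|k|\le M$, are the small translates of $w_0$.
\end{lemma}

\pf 1) The slow part changes $f_k(w_\varepsilon)$ by $\varepsilon^jv(k\pi)+O(\varepsilon^{j+1})$. So we may assume that $w_\varepsilon\in E^{\rm f}$. Then $w_\varepsilon(t)=\re(e^{(\alpha+i)t}P_\varepsilon(t))$, where $P_\varepsilon$ is an exponential polynomial with complex coefficients and real exponents, and $P_0=1+i\alpha$. Let $g(x,\varepsilon)=\sum_lg_l(x)\varepsilon^l$ be the critical value near $\theta=0$ of
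\[
\theta\mapsto\re\big(e^{(\alpha+i)\theta}P_\varepsilon(x+\theta)\big).
\]
For $\varepsilon=0$ this function does not depend on $x$. So implicit differentiation expresses $g_l(x)$ as a polynomial, with constant coefficients, in the real and imaginary parts of the derivatives of $P_\varepsilon(x)$ at $\varepsilon=0$. Thus $g_l$ is an exponential polynomial with real exponents, and $b_l(k)=(-1)^ke^{\alpha k\pi}g_l(k\pi)$ defines an element of $\mathcal N$.

2) Choose $M$ so that the germs $f_k-f_k(w_0)$ with $|k|\le M$ generate all the others. If the assertion fails, curve selection gives a nonconstant analytic arc $w_\varepsilon$, lying in a transversal to the orbit of $w_0$, with $b_l=0$ for all $l\ge1$. By 1) and \eqref{alias}, the arc lies in $E^{\rm f}$ and $g_l=0$ for $l\ge1$. So $g=1$ near $(0,0)$.

Fix a small $\varepsilon$ and write $P=P_\varepsilon$. Let $\theta(x)$ be the critical point, and put $Z=e^{(\alpha+i)\theta(x)}P(x+\theta(x))$. From $g=1$ and $\partial_xg=0$ we get
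\[
\re Z=1,\qquad \re\big(e^{(\alpha+i)\theta(x)}P'(x+\theta(x))\big)=0 .
\]
Since $\theta(x)$ is critical, it follows that $\re((\alpha+i)Z)=0$. Hence $Z=1+i\alpha$, that is,
\begin{equation}\label{spiral}
P(x+\theta(x))=(1+i\alpha)e^{-(\alpha+i)\theta(x)} .
\end{equation}
As $\theta'$ is small, $P'/P\in(\alpha+i)\R$ on an interval. With $P^*(z)=\overline{P(\bar z)}$, this gives the identity of meromorphic functions
\[
(\alpha-i)P'/P=(\alpha+i)(P^*)'/P^* .
\]
The residues of logarithmic derivatives of entire functions are nonnegative integers, so $P$ has no zeros. Therefore $P(t)=be^{\gamma t}$ with $\gamma\in\R\cap(\alpha+i)\R=\{0\}$. By \eqref{spiral}, $w_\varepsilon$ is a small translate of $w_0$. It lies in the transversal, so $w_\varepsilon=w_0$, a contradiction. \qed

Put $\tilde w_0=Hw_0$. By Lemma \ref{crit}, its critical points are the points $\tilde t_k=\tau_{w_0}(k\pi)$, and they are nondegenerate. They define analytic germs $\tilde f_k$ at $\tilde w_0$ with $\tilde f_k\circ H=f_k$.

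\begin{lemma}\label{period}
There is $\kappa\in(0,1]$ such that
\begin{equation}\label{relper}
T_{2\pi/\kappa}\tilde w_0=e^{2\pi\alpha}\tilde w_0,\qquad \tilde t_{k+2}=\tilde t_k+2\pi/\kappa .
\end{equation}
Moreover $\tilde w_0\in\tilde E_{\kappa\alpha}$, and $\tilde w_0=w_0$ if $\kappa=1$.
\end{lemma}

\pf If $\alpha=0$, then \eqref{relper} holds with $2\pi/\kappa=\tau_{w_0}(2\pi)$.

Let $\alpha\ne0$. Let $\mathcal R$ be the set of nonconstant signals in $E$ whose local extreme values all lie in the discrete set $\{(-1)^ke^{\alpha k\pi}\}$. The orbit of $w_0$ is closed in $\mathcal R$, and it is open in $\mathcal R$ by Lemma \ref{arc}. The path $\rho\mapsto H^{-1}(\rho^{-1}H(\rho w_0))$, $\rho>0$, lies in $\mathcal R$ and passes through $w_0$, so it stays in this orbit. Thus $H(\rho w_0)$ is a translate of $\rho\tilde w_0$. For $\rho=e^{2\pi\alpha}$ it is also a translate of $\tilde w_0$. Hence some translation multiplies $\tilde w_0$ by $e^{2\pi\alpha}$. The critical values are distinct, so this translation takes $\tilde t_k$ to $\tilde t_{k+2}$. This gives \eqref{relper} with $\kappa>0$.

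In both cases $e^{-\kappa\alpha t}\tilde w_0$ is a nonconstant trigonometric polynomial of period $2\pi/\kappa$. So $\tilde w_0\in\tilde E_{\kappa\alpha}$ and $\kappa\le1$.

If $\kappa=1$, then $\tilde w_0=e^{\alpha t}(a+b\cos(t+\phi))$. When $a$ is moved to $0$, the critical points stay nondegenerate, and each critical value is a strictly increasing function of $a$. So is $e^{\alpha\pi}$ times a local maximum plus the next local minimum. This quantity vanishes both for $\tilde w_0$ and at $a=0$. Hence $a=0$. Now $\tilde w_0(0)=1$ and $\tilde w_0'(0)=0$ give $\tilde w_0=w_0$. \qed

\subsection{Comparison of the eigenvalues}

List the real parts of the roots, with multiplicity, as $a_1\le\dots\le a_n$ and $\tilde a_1\le\dots\le\tilde a_n$. A \emph{level} of $\chi$ is a maximal set $I$ of indices on which $a_j$ has a constant value $a_I$. It is \emph{fast} if $a_I+i$ is a root. Levels of $\tilde\chi$ are defined in the same way.

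\begin{lemma}\label{levels}
Let $I$ be the level with $a_I=\alpha$, and let $\kappa$ be as in Lemma \ref{period}.
\begin{enumerate}
\item[1)] $I$ is a level of $\tilde\chi$, and $\tilde a_I=\kappa\alpha$.
\item[2)] Let $J\neq I$ be a level of both polynomials, with no fast level of $\chi$ strictly between $I$ and $J$. Then $|\tilde a_J-\tilde a_I|\le\kappa|a_J-a_I|$.
\end{enumerate}
\end{lemma}

\pf \emph{Step 1.} Let $(\mathcal O,\mathfrak m)$ be the local ring of complex-valued analytic germs at $(w_0,\tilde w_0)\in E\times\tilde E$. Let $\mathcal I$ be the ideal generated by all $F_k=f_k(w)-\tilde f_k(\tilde w)$. Choose $M\ge n$ as in Lemma \ref{arc}, so large that the $F_k$ with $|k|\le M$ generate $\mathcal I$. Let $\Gamma$ be their common zero set in a small neighbourhood of the base point.

The linear map $S=e^{-2\pi\alpha}(T_{2\pi},T_{2\pi/\kappa})$ fixes the base point. It preserves $\mathcal I$, because $F_k\circ S=e^{-2\pi\alpha}F_{k+2}$. Let $R^x$, $x\in\R$, be the linear flow that multiplies $E_\gamma$ by $e^{(\gamma-\alpha)x}$ and $\tilde E_\gamma$ by $e^{(\gamma/\kappa-\alpha)x}$. It also fixes the base point.

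On the generalized eigenspace of $S$ in $\mathcal O/\mathfrak m^j$ with eigenvalue $\sigma$, the map $R^x$ acts as the scalar $|\sigma|^{x/2\pi}$. So it preserves all $S$-invariant subspaces. Its generator therefore maps $\mathcal I$ into $\bigcap_j(\mathcal I+\mathfrak m^j)$, which equals $\mathcal I$ by Krull's theorem. Thus the generators of $\mathcal I$ satisfy a homogeneous linear ODE along $R^x$. A trajectory that starts in $\Gamma$ stays in $\Gamma$ as long as it stays in the neighbourhood.

\step2 Let $\Sigma$ be an affine hyperplane through $w_0$, transversal to $w_0'$ and parallel to all $E_\gamma$ with $\gamma\ne\alpha$. Choose $\tilde\Sigma$ through $\tilde w_0$ likewise, parallel to all $\tilde E_\gamma$ with $\gamma\ne\kappa\alpha$. Both are $R^x$-invariant. The map $H$, followed by a small translation, gives a local homeomorphism $h:\Sigma\to\tilde\Sigma$ with graph in $\Gamma$. Its inverse comes from $H^{-1}$ in the same way, by Lemma \ref{basic}.

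Take small closed balls $B\subset\Sigma$ and $\tilde B\subset\tilde\Sigma$ around the base points. By Lemma \ref{arc} and the map $h$, a pair $(w,\tilde w)\in\Gamma\cap(B\times\tilde B)$ has $w=w_0$ if and only if $\tilde w=\tilde w_0$. By compactness, on this set $w\to w_0$ if and only if $\tilde w\to\tilde w_0$.

Let $\tilde w-\tilde w_0\in\tilde E_{>\kappa\alpha}$ be small, and put $w=h^{-1}\tilde w$. As $x$ decreases from $0$ to $-\infty$, the point $R^x\tilde w$ stays close to $\tilde w_0$ and tends to it. Hence $R^xw$ cannot reach $\partial B$, the pair stays in $\Gamma$, and $R^xw\to w_0$. This means that $w-w_0\in E_{>\alpha}$. The converse holds by symmetry, so $\dim E_{>\alpha}=\dim\tilde E_{>\kappa\alpha}$ by invariance of domain. Letting $x\to+\infty$ treats the smaller real parts. This proves 1).

\step3 Let $J$ lie above $I$; the other case is symmetric. Suppose that $\tilde a_J/\kappa>a_J$. Take a small nonzero $\tilde w-\tilde w_0\in\tilde E_{\ge\tilde a_J}$ and put $w=h^{-1}\tilde w$. Let $v\in E_\gamma$ be the nonzero component of $w-w_0$ with the least $\gamma$. Then $\gamma>\alpha$. For $|k|\le M$ and $x\to-\infty$,
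\[
e^{(\gamma-\alpha)x}\big(v(k\pi)+o(1)\big)=f_k(R^xw)-f_k(w_0)=\tilde f_k(R^x\tilde w)-\tilde f_k(\tilde w_0)=o\big(e^{(a_J-\alpha)x}\big).
\]
If $\gamma\le a_J$, then $v(k\pi)=0$ for $|k|\le M$. These samples satisfy a linear recurrence of order $n$, so they vanish for all $k$. By \eqref{alias}, $v\in E^{\rm f}$, and the hypothesis on $J$ forces $\gamma=a_J$. In every case,
\[
w-w_0\in E_{>a_J}\oplus\{v\in E_{a_J}:v(0)=0\}.
\]
This space has dimension $\dim\tilde E_{\ge\tilde a_J}-1$. That is impossible, because $h^{-1}$ is continuous and injective. \qed

\noindent\emph{Proof of Proposition \ref{P4}.} Lemma \ref{period} gives a number $\kappa_I\le1$ for each fast level $I$ of $\chi$. Applied to $H^{-1}$, it gives $\tilde\kappa_J\le1$ for each fast level $J$ of $\tilde\chi$. By Lemma \ref{levels}, all these levels are levels of both polynomials.

\step1 Assume that no fast level of either polynomial lies strictly between $I$ and $J$. We claim that $\kappa_I=\tilde\kappa_J=1$. It suffices to show that $\kappa_I\tilde\kappa_J\ge1$. Apply Lemma \ref{levels} to $H$ and to $H^{-1}$. Part 2) gives the inequality if $I\ne J$, and part 1) gives it if $I=J$ and $a_I\ne0$.

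Let $I=J$ and $a_I=0$. We use the standard argument for Kronecker flows, compare \cite[Section 4]{BW}. The map $H$ matches the bounded signals. On the bounded signals of $E$, the closure of the group $\{T_t\}$ is a torus $\mathbb T$. Let $w_1$ be bounded and nonconstant. Choose $\mu\neq0$ such that the coefficient $c_\mu(Hw_1)$ of $e^{i\mu t}$ in $Hw_1$ is nonzero. The function $|c_\mu\circ H|$ is constant on orbit closures. So, for bounded $w$ near $w_1$, the map $g\mapsto c_\mu(H(gw))$ takes $\mathbb T$ into $\C\setminus\{0\}$, and its homotopy class does not depend on $w$. It is therefore a fixed character $T_t\mapsto e^{i\nu t}$ times the exponential of a continuous function. Hence $\mu\tau_w(t)-\nu t$ is bounded in $t$.

Thus $\lim_{t\to\infty}\tau_w(t)/t$ is locally constant on the connected set of bounded nonconstant signals. It equals $1/\kappa_I$ at $w=\cos$, and $\tilde\kappa_J$ at $w=H^{-1}(\cos)$. This proves the claim.

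\step2 By Lemma \ref{period}, $\kappa_I=1$ implies that $I$ is fast for both polynomials. Suppose that some level is fast for only one of them, say for $\chi$. Then, among the levels that are fast for at least one polynomial, some such level is adjacent to a fast level of $\tilde\chi$. This contradicts Step 1. So the fast levels coincide. Step 1 with $I=J$ now gives $\kappa_I=1$, $\tilde a_I=a_I$ and $Hw_0=w_0$ for each of them.

\step3 Let $0\ne\tilde v\in\tilde E^{\rm s}$. For the first assertion we may take $\varphi=\tilde\varphi=0$. Consider the pairs $(w,\eta)$ with
\[
\eta>0,\qquad (w,w_0+\eta\tilde v)\in\Gamma,\qquad\varphi(w)=\eta\tilde\varphi(\tilde v).
\]
They accumulate at $(w_0,0)$, as the choice $w=H^{-1}(w_0+\eta\tilde v)$ shows. Curve selection gives an analytic arc $(w_\varepsilon,\varepsilon^r)$ of such pairs. Every element of $\mathcal I$ vanishes along it, so for all $k$
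\[
f_k(w_\varepsilon)=f_k(w_0)+\varepsilon^r\tilde v(k\pi)+O(\varepsilon^{r+1}).
\]
By Lemma \ref{arc} and \eqref{alias}, the slow part of $w_\varepsilon$ is $\varepsilon^r\tilde v+\cdots$. Hence $\tilde v\in E^{\rm s}$ and $\varphi(\tilde v)=\tilde\varphi(\tilde v)$. By symmetry, $E^{\rm s}=\tilde E^{\rm s}$. Finally, the multiplicity of $a_I+i$ is $\frac12\big(|I|-\dim(E^{\rm s}\cap E_{a_I})\big)$, which is the same for both polynomials. \qed

\section{Scalar observation with real eigenvalues}\label{S5}

\begin{proposition}\label{P5}
Let $\chi$ and $\tilde\chi$ have only real roots. Then $\ker\chi(D)$ and $\ker\tilde\chi(D)$ are orbitally equivalent if and only if $\chi$ and $\tilde\chi$ have the same type. If, in addition, $0$ is a root of multiplicity $m$, the equivalence can be chosen to preserve the coefficient of $t^{m-1}$ in the basis of functions $t^je^{\lambda t}$.
\end{proposition}

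We first study zeros that come from infinity, which gives the necessity. Then we deform the exponents, solve the linearized equivalence problem, and integrate its solution.

\subsection{Zeros near infinity}

Let $F=\ker\psi(D)$, where $\psi$ has only real roots $\mu$, with multiplicities $m(\mu)$. By Rolle's theorem, a nonzero element of $F$ has fewer than $\dim F$ real zeros, counted with multiplicity. So Hermite interpolation with at most $\dim F$ conditions is solvable in $F$.

We call the functions $t^je^{\mu t}$ \emph{monomials}. A function $\phi$ \emph{dominates} $u$ at an end of $\R$ if $u=o(\phi)$ there. For $0\ne u\in F$, let $a(u)$ and $b(u)$ be the numbers of monomials of $F$ that dominate $u$ at $+\infty$ and at $-\infty$. If $t^de^{\lambda t}$ is the leading monomial of $u$ at $+\infty$, put
\begin{equation}\label{L}
\mathcal L=\prod_{d<j<m(\lambda)}(tD-j)\circ e^{-\lambda t}\circ\prod_{\mu>\lambda}(D-\mu)^{m(\mu)}\qquad\text{on }(0,\infty).
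\end{equation}
This operator has order $a=a(u)$ and the following properties.
\begin{enumerate}
\item[(L1)] If $f$ has $a+1$ distinct zeros in an interval, then $\mathcal Lf$ has a zero there. A nonzero element of $N=\ker\mathcal L$ has fewer than $a$ positive zeros.
\item[(L2)] $N$ is an $a$-dimensional subspace of $F$ involving only exponents $\ge\lambda$. Its nonzero elements dominate $u$ at $+\infty$.
\item[(L3)] $\mathcal L(t^de^{\lambda t})\sim ct^d$ with $c\ne0$, and $\mathcal L\phi=o(t^d)$ for each monomial $\phi=o(u)$. These estimates are uniform under small changes of the exponents that keep the equalities among them.
\end{enumerate}
Property (L1) is Rolle's theorem, since each differential factor has the form $f\mapsto g_1(g_2f)'$ with $g_1,g_2>0$. For (L2) and (L3), note that the rightmost product preserves the degree of the polynomial multiplying $e^{\lambda t}$, and that $(tD-j)t^l=(l-j)t^l$. Reversing time gives a similar operator at $-\infty$.

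\medskip\noindent\emph{Proof of Proposition \ref{P5}. Necessity.} An orbital equivalence fixes $0$, so it matches the stable subspaces and the unstable subspaces. Their dimensions therefore agree. It remains to recover the ordered multiplicities $m_1,\dots,m_r$ on one such subspace $F$.

We claim that $a(u)$ is the largest number of distinct zeros that can tend to $+\infty$ along a sequence $u^k\to u$ in $F$. By (L2) and (L3), $\mathcal Lu^k$ has no zero on a fixed half-line for large $k$. So (L1) bounds the number by $a(u)$. Conversely, add to $u$ the dominating monomials one at a time, in increasing order, with alternating signs and sufficiently small coefficients. Each addition creates a new, arbitrarily distant sign change and keeps the earlier ones.

By Lemma \ref{basic}, the equivalence preserves $a$, and likewise $b$. Among the signals with $a(u)=m_{j+1}+\dots+m_r$, the largest value of $b(u)$ is $m_1+\dots+m_{j-1}$. This determines $m_r,m_{r-1},\dots,m_1$ in turn. \qed

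\begin{lemma}\label{sandwich}
Let $\mathcal L$ be as in \eqref{L}. Suppose that $\mathcal Lf\neq0$ and $|\mathcal L\phi|\le\varepsilon|\mathcal Lf|$ everywhere on a half-line $I\subset(0,\infty)$. Then there is $\nu\in N$ with $|\phi+\nu|\le\varepsilon|f|$ on $I$.
\end{lemma}

\pf Take $a+1$ distinct points of $I$. By (L1), there are $\nu\in N$ and $\theta\in\R$ with $\phi+\nu=\theta f$ at these points. By (L1) again, $\mathcal L\phi-\theta\mathcal Lf$ has a zero in $I$, so $|\theta|\le\varepsilon$. Thus any $a+1$ of the closed convex sets
\[
\{\nu\in N:|\phi(t)+\nu(t)|\le\varepsilon|f(t)|\},\qquad t\in I,
\]
have a common point. Any $a$ of them, with distinct $t$, have bounded intersection. Helly's theorem finishes the proof. \qed

\subsection{The linearized problem}

Split $E=\ker\chi(D)$ as $E_-\oplus E_+$ according to the roots, so that $E_+\neq0$ and its exponents are positive and exceed those of $E_-$. Fix $s_1>0$. For $0\le s\le s_1$ put
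\[
E_s=E_-\oplus\delta_{e^s}E_+,\qquad F_-=DE_-,\qquad F_s=DE_s=F_-\oplus\delta_{e^s}E_+ .
\]
We identify spaces with different $s$ through their monomial bases. Our aim is an orbital equivalence $E\to E_{s_1}$. If $F_-=0$, then $\delta_{e^{s_1}}$ is one. So assume that $F_-\ne0$.

Choose Euclidean norms on $F_-$ and $E_+$, and constants $\gamma_1<\gamma_2$ with $\gamma_2>0$, such that
\begin{equation}\label{norms}
\frac d{dt}\log\|T_tu_-\|\le\gamma_1<\gamma_2\le\frac d{dt}\log\|T_ty\|
\end{equation}
for all nonzero $u_-\in F_-$ and $y\in E_+$. Let $K$ be the compact set of triples $z=(s,u_-,y)$ with $\|u_-\|=\|y\|=1$. For $z\in K$ put $u_+=(\delta_{e^s}y)'$ and $u=u_-+u_+\in F_s$. The \emph{strata} of $K$ are the submanifolds on which $a(u)$ and $b(u)$ are constant.

Let $\mathcal B$ be the Fr\'echet space of $C^1$ functions on $\R$ with finite limits at $\pm\infty$. Its topology is uniform convergence together with locally uniform convergence of the derivatives. Fix a smooth function $\omega$ with $\omega(t)=0$ for $t\le0$ and $\omega(t)=t$ for $t\ge1$. Put
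\[
\mathcal A(z)=\{\xi\in\omega+\mathcal B:\ v:=\xi u-tu_+\in F_s\}.
\]

\begin{lemma}\label{select}
There is a continuous map $z\mapsto\xi_z\in\mathcal A(z)$ on $K$ for which $v$ is a smooth function of $z$ on each stratum.
\end{lemma}

\pf \emph{Step 1: one stratum.} Fix $z^0\in K$, with associated $s_0$ and $u^0$. Let $F^0_{s_0}$ be the span of the monomials of $F_{s_0}$ that dominate $u^0$ at neither end, and let $F_s^0$ be the corresponding subspace of $F_s$. It is $D$-invariant, and $u^0\in F^0_{s_0}$. We have
\begin{equation}\label{xi}
\xi=\frac{v+tu_+}{u}=t+\frac{v-tu_-}{u},
\end{equation}
where $tu_+/u\to0$ at $-\infty$ and $tu_-/u\to0$ at $+\infty$. So, on the stratum of $z^0$, formula \eqref{xi} gives an element of $\mathcal A(z)$ exactly when $v\in F^0_s$ and $\xi$ has no real pole. By Hermite interpolation, $\mathcal A(z)$ is a nonempty finite dimensional affine space.

Suppose that $u^0$ has $d_0$ real zeros with multiplicity, all in $(-L,L)$. Choose an open rectangle $\Omega\supset[-L,L]$, symmetric about $\R$, whose closure contains no other zero of $u^0$. For $z\in K$ near $z^0$ and a real entire function $f$, put
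\[
J_zf=\Big(\frac1{2\pi i}\int_{\partial\Omega}\frac{\zeta^jf(\zeta)}{u(\zeta)}\,d\zeta\Big)_{0\le j<d_0}\in\R^{d_0}.
\]
Since $u$ has $d_0$ zeros in $\Omega$, we have $J_zf=0$ if and only if $f/u$ is holomorphic in $\Omega$. By interpolation, $J_{z^0}$ maps $F^0_{s_0}$ onto $\R^{d_0}$. So any solution $v\in F^0_{s}$ of $J_z(v+tu_+)=0$ at $z^0$ extends to a solution that is smooth in $z$.

Near $z^0$ in its stratum, $u/u^0$ is bounded away from zero on compact subsets of $\{|t|\ge L\}$, and the leading coefficients of $u$ at both ends stay away from zero. So $u$ has no zero with $|t|\ge L$, and $\xi-\omega$ approaches its limits uniformly in $z$. Thus every element of $\mathcal A(z^0)$ lies on a continuous local selection over the stratum, with $v$ smooth.

\smallskip\emph{Step 2: division near infinity.} Now let $z^k\to z^0$ be any sequence in $K$, with associated $s^k$ and $u^k$. Let $\mathcal L^k$ be the operator \eqref{L} for $F_{s^k}$ and the monomial that corresponds to the leading monomial of $u^0$ at $+\infty$. Let $N_+^k$ be its kernel. Define $N_-\subset F_-$ in the same way at $-\infty$. Then
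\[
F_{s^k}=N_-\oplus F^0_{s^k}\oplus N^k_+ .
\]
Put $M^k=F^0_{s^k}+F_-+tF_-$. We construct linear maps $R^k_+:M^k\to N^k_+$ such that $R_+^k\to0$ and
\begin{equation}\label{div}
\phi^k\to\phi\quad\Longrightarrow\quad\frac{\phi^k+R^k_+\phi^k}{u^k}\to\frac\phi{u^0}\ \text{ uniformly on }[L,\infty).
\end{equation}
In particular, for large $k$ the quotient has only removable singularities there.

It suffices to define $R^k_+$ on a convergent basis. Write $u^k=\bar u^k+n^k$ with $\bar u^k\in N_-\oplus F^0_{s^k}$ and $n^k\in N^k_+$. Then $n^k\to0$, and we put $R^k_+\bar u^k=n^k$. Complete $\bar u^k$ to a basis by monomials $\phi^k$ whose limits $\phi$ are $o(u^0)$ at $+\infty$.

Consider one such monomial, and fix $\varepsilon>0$. Since $\mathcal L^ku^k=\mathcal L^k\bar u^k$, property (L3) gives $L_1\ge L$ such that, for large $k$,
\[
\mathcal L^ku^k\ne0,\qquad|\mathcal L^k\phi^k|\le\varepsilon|\mathcal L^ku^k|,\qquad|\phi|\le\varepsilon|u^0|\qquad\text{on }[L_1,\infty).
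\]
Lemma \ref{sandwich} gives $\nu^k\in N^k_+$ with $|\phi^k+\nu^k|\le\varepsilon|u^k|$ on $[L_1,\infty)$. The sequence $\nu^k$ is bounded. Each of its limit points is $O(u^0)$, hence zero by (L2). So $\nu^k\to0$. Therefore $(\phi^k+\nu^k)/u^k-\phi/u^0$ tends to zero uniformly on $[L,L_1]$, and has modulus at most $2\varepsilon$ beyond $L_1$. We let $\varepsilon$ tend to zero slowly with $k$ and put $R^k_+\phi^k=\nu^k$. This gives \eqref{div}.

In the same way we obtain maps $R_-^k$ into $N_-$ for the half-line $(-\infty,-L]$, with $\delta_{e^{s^k}}E_+$ in the role of $F_-$.

\smallskip\emph{Step 3: lower semicontinuity.} Let $\xi^0\in\mathcal A(z^0)$ correspond to $v^0$. Consider the following linear system for $v=\nu_-+v_0+\nu_+\in N_-\oplus F^0_{s^k}\oplus N_+^k$:
\[
J_{z^k}(v+tu^k_+)=0,\qquad \nu_+=R^k_+(v_0+\nu_--tu^k_-),\qquad \nu_-=R^k_-(v_0+\nu_++tu^k_+).
\]
It converges to the system $J_{z^0}(v+tu^0_+)=0$, $\nu_\pm=0$. The limit system has surjective linear part and is solved by $v^0$. So there are solutions $v^k\to v^0$. Define $\xi^k$ by \eqref{xi}.

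Then $\xi^k\to\xi^0$ locally in $C^1$. In $\Omega$ this follows from Cauchy's formula, and elsewhere from $u^0\ne0$. By \eqref{div} and its analogue at $-\infty$, the convergence is uniform on $\R$. For large $k$ the function $\xi^k-\omega$ is thus bounded, and it has limits at $\pm\infty$ by comparison of leading monomials. So $\xi^k\in\mathcal A(z^k)$. Hence $\mathcal A$ is lower semicontinuous.

\smallskip\emph{Step 4: selection.} Michael's theorem \cite{Mi} concerns a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Fr\'echet space. It states that every continuous selection over a closed, possibly empty, subset extends to a continuous selection over the whole space.

The sets $K_j=\{a(u)+b(u)\ge j\}$ are closed, and each stratum in $K_j\setminus K_{j+1}$ is relatively open. Suppose that a suitable selection is given on $K_{j+1}$, and extend it continuously to $K_j$. On $K_j\setminus K_{j+1}$, approximate the extension by the local selections of Step 1, glued with a smooth partition of unity. In an invariant metric on $\mathcal B$ with convex balls, the error can be made smaller than the distance to $K_{j+1}$. The result is continuous on $K_j$, with $v$ smooth on each stratum. Descending induction on $j$ finishes the proof. \qed

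\subsection{Construction of the equivalence}

\noindent\emph{Proof of Proposition \ref{P5}. Sufficiency.} Use the coordinates $(x,y)\in E_-\times E_+$ for the signal $w=x+\delta_{e^s}y\in E_s$. Put
\[
\mathcal U=\{x'\ne0,\ y\ne0\},\qquad\mathcal S=\{\|x'\|=\|y\|\ne0\}.
\]
By \eqref{norms}, $\log(\|y\|/\|x'\|)$ increases along the flow of $E_s$ at a speed between two positive constants. So $\mathcal S$ is a transversal that meets each orbit in $\mathcal U$ exactly once.

\step1 For $(x,y)\in\mathcal S$ put $z=(s,x'/\|y\|,y/\|y\|)$, so that $w'=\|y\|u$. Take $\xi_z$ and $v$ from Lemma \ref{select}. Let $X_s(x,y)\in F_-\times E_+$ be the coordinates of $\|y\|v$. Adding a constant to $\xi_z$ adds a multiple of $w'$ to $X_s$. We choose this constant so that $X_s$ is tangent to $\mathcal S$. It depends only on $z$, and the conclusions of Lemma \ref{select} remain true.

The field $X_s$ is continuous and is $O(\|y\|)$. So the equation $\frac d{ds}(x,y)=X_s(x,y)$ has a solution in $\mathcal S$ through every initial point, and all solutions extend to $[0,s_1]$. Along a solution, with signals $w_s$ and selected functions $\xi_s$,
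\[
\partial_sw_s=\|y\|(v+tu_+)=\xi_sw_s' .
\]
Define $\rho_s$ by $\partial_s\rho_s(t)=-\xi_s(\rho_s(t))$ and $\rho_0(t)=t$. The field $\xi_s$ is locally Lipschitz with linear growth, uniformly in $s$. So $\rho_s$ is an increasing homeomorphism of $\R$, and
\begin{equation}\label{warp}
w_s\circ\rho_s=w_0 .
\end{equation}
The functions $\xi_z-\omega$ form a compact subset of $\mathcal B$, so they approach their limits uniformly. Integration gives
\begin{equation}\label{asym}
\rho_s(t)=t+c_-+o(1)\quad(t\to-\infty),\qquad\rho_s(t)=e^{-s}t+c_++o(1)\quad(t\to+\infty).
\end{equation}
The constants $c_\pm$ are bounded, and the errors are uniform, over all $s$ and all solutions.

\step2 By \eqref{warp} and \eqref{asym}, the leading monomial of $y$ at $+\infty$ is constant along a solution. So is the leading monomial of $w_s$ at $-\infty$, after its limit has been subtracted if that limit is finite. This determines the leading monomial of $x'$ at $-\infty$.

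Hence every solution stays over one stratum, where $X_s$ is smooth. Solutions are therefore unique in both directions. Since $X_s$ is continuous, they depend continuously on their initial values. The flow from $0$ to $s_1$ is thus a homeomorphism $h$ of $\mathcal S$. The function $\rho(w_0,t):=\rho_{s_1}(t)$ is continuous on $\mathcal S\times\R$.

\step3 Define $H:E\to E_{s_1}$ by
\[
H(T_tw)=T_{\rho(w,t)}h(w)\ \ (w\in\mathcal S),\qquad Hw=w\ \ (y=0),\qquad Hw=\delta_{e^{s_1}}w\ \ (x'=0).
\]
This is a bijection. It satisfies i) and ii) of Definition \ref{def} by \eqref{warp}. It restricts to homeomorphisms on $\mathcal U$ and on its complement.

Let $w^k=T_{t_k}\hat w^k\to w\notin\mathcal U$, with $\hat w^k\in\mathcal S$. Then $Hw^k=w^k\circ\tau_k^{-1}$, where
\[
\tau_k(t)=\rho(\hat w^k,t_k+t)-\rho(\hat w^k,t_k).
\]
After passing to a subsequence, there are three cases. We use \eqref{asym} in each.
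\begin{itemize}
\item If $t_k\to-\infty$, then $w$ has $y=0$, and $\tau_k^{-1}(t)\to t$ locally uniformly.
\item If $t_k\to+\infty$, then $w$ has $x'=0$, and $\tau_k^{-1}(t)\to e^{s_1}t$ locally uniformly.
\item If $t_k$ is bounded, then $w$ is constant, and the $\tau_k^{-1}$ are locally uniformly bounded.
\end{itemize}
In each case $Hw^k\to Hw$. The same argument applies to $H^{-1}$. So $H$ is an orbital equivalence.

Neither $X_s$ nor the translations change $x$ modulo $F_-$. Hence $H$ preserves the coefficient of $t^{m-1}$ when $0$ is a root of multiplicity $m$. This is also true in the case $F_-=0$, where $m\le1$.

\step4 Let $\mu_1<\dots<\mu_l$ be the positive roots. The deformation above increases any one of the numbers
\[
\mu_1,\quad\mu_2/\mu_1,\quad\dots,\quad\mu_l/\mu_{l-1}
\]
by any prescribed factor, and keeps the others fixed. Reversing time does the same for the moduli of the negative roots. So two polynomials of the same type can be deformed to a common one in finitely many steps. \qed

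\section{The classification and examples of canonical forms}\label{S6}

\subsection{Proofs of the main results}

Theorem \ref{T2} follows from Lemmas \ref{basic} and \ref{crit} and Proposition \ref{P5}.

For the other two theorems, consider an orbital equivalence between two systems of the form \eqref{nf}. Its restriction to $c=0$ is an orbital equivalence from $\ker\psi_1(D)$ to $\ker\psi_2(D)$. The two systems also have the same constant signals, which are given by $\psi_j(0)w=\ell_j(c)$. Hence
\begin{equation}\label{gam}
(\psi_2(0),\ell_2)=\gamma\,(\psi_1(0),\ell_1)\qquad\text{for some }\gamma\ne0 .
\end{equation}

\noindent\emph{Proof of Theorem \ref{T1}.} Sufficiency is clear. For the necessity, Lemma \ref{basic} and Proposition \ref{P3} leave the case where $\rank C_jA_j=1$ and $\psi_1$ has a nonreal root. By Lemma \ref{crit}, so does $\psi_2$. Rescale time in both systems as in Section \ref{S4}. Proposition \ref{P4} gives $\psi_1=\psi_2=\psi$. If $\ell_1=0$, the signal spaces now coincide.

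Otherwise choose $c_0$ with $\ell_1(c_0)\ne0$, restrict to $c\in\R c_0$, and forget $c$. Both signal spaces become $\ker D\psi(D)$, and the equivalence satisfies $\psi(D)Hw=\gamma\,\psi(D)w$. On this space, $\psi(D)$ is a nonzero functional that vanishes on the fast part. So $\gamma=1$ by Proposition \ref{P4}, and the signal spaces coincide again. \qed

\noindent\emph{Proof of Theorem \ref{T3}. Necessity.} By Lemma \ref{basic} and Proposition \ref{P5}, only the sign of $\gamma$ in \eqref{gam} is in question. If $\ell_1=0$, we can take $\gamma>0$, because the type determines the sign of $\psi_j(0)$.

Otherwise choose $c$ with $\ell_1(c)>0$. By interpolation, choose a solution of $\psi_1(D)w=\ell_1(c)$ with $d=\deg\psi_1$ distinct zeros. We claim that, for any monic $\psi$ of degree $d$ with real roots, if $\psi(D)w$ is a nonzero constant and $w$ has $d$ distinct zeros, then $w$ has the sign of that constant after its last zero. Indeed, let $\lambda$ be a root. By Rolle's theorem, $(D-\lambda)w=e^{\lambda t}(e^{-\lambda t}w)'$ has exactly $d-1$ zeros, all before the last zero of $w$. The claim follows by induction on $d$. Time changes preserve the number of zeros and the final sign, so $\ell_2(c)>0$.

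\emph{Sufficiency.} If $\ell_1=0$, put $e=0$. If $\psi_1(0)\ne0$, put $e=\ell_1/\psi_1(0)=\ell_2/\psi_2(0)$. In both cases take
\[
H(w,c)=\big(H_0(w-e(c))+e(c),\ c\big),
\]
where $H_0:\ker\psi_1(D)\to\ker\psi_2(D)$ comes from Proposition \ref{P5}.

In the remaining case, $\psi_j(\zeta)=\zeta^m\hat\psi_j(\zeta)$ with $m\ge1$ and $\hat\psi_1(0)\hat\psi_2(0)>0$. Equation \eqref{nf} says that $w\in\ker D\psi_j(D)$ and that the coefficient of the monomial $t^m$ in $w$ is $\ell_j(c)/(m!\,\hat\psi_j(0))$. These two functionals of $c$ differ by a positive factor, which we remove by rescaling time in one system. Then we take $H(w,c)=(H_0w,c)$, where $H_0:\ker D\psi_1(D)\to\ker D\psi_2(D)$ comes from Proposition \ref{P5} and preserves that coefficient. \qed

\noindent\emph{Proof of Corollary \ref{stab}.} The stated conditions are open, and the type is locally constant under them. So they are sufficient by Theorem \ref{T2}.

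Conversely, a structurally stable system is completely observable, since this property is dense and invariant. For $n\ge2$ the classes in Theorem \ref{T1} have empty interior, and for $p\ge2$ their union is dense. So $p=1$ and the eigenvalues are real. Matrices with simple nonzero eigenvalues are dense, so Theorem \ref{T2} shows that the eigenvalues are simple and nonzero. \qed

\subsection{Canonical forms for a scalar observation}

For $p=1$, a completely observable system is linearly equivalent to the companion form of $\chi(D)w=0$, with state $(w,w',\dots,w^{(n-1)})$ and $C=[1\ 0\ \cdots\ 0]$. By Theorems \ref{T1} and \ref{T2}, each orbital class contains exactly one such form that is normalized as follows.
\begin{enumerate}
\item If $\chi$ has a nonreal root, the largest imaginary part of a root is $1$.
\item Otherwise, the distinct negative roots are $-1,-2,\dots$ and the distinct positive roots are $1,2,\dots$, without gaps.
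\end{enumerate}
A type consists of two possibly empty ordered lists of positive integers and the multiplicity of zero. So the number of classes of the second kind is the coefficient of $z^n$ in $\frac1{1-z}\big(\frac{1-z}{1-2z}\big)^2$, which is $(n+2)2^{n-1}$.

\begin{example}
Let $n=3$ and $p=1$. The classes of the first kind form the family
\[
\chi=(\zeta-\lambda)\big((\zeta-\alpha)^2+1\big),\qquad(\lambda,\alpha)\in\R^2 .
\]
There are twenty classes of the second kind. They are given by $\zeta^3$, by $\zeta(\zeta^2-1)$, by the nine polynomials
\begin{gather*}
(\zeta+1)^3,\quad(\zeta+1)^2(\zeta+2),\quad(\zeta+1)(\zeta+2)^2,\quad(\zeta+1)(\zeta+2)(\zeta+3),\\
\zeta^2(\zeta+1),\quad\zeta(\zeta+1)^2,\quad\zeta(\zeta+1)(\zeta+2),\\
(\zeta-1)(\zeta+1)^2,\quad(\zeta-1)(\zeta+1)(\zeta+2),
\end{gather*}
and by the nine obtained from these by changing the signs of all roots. Exactly four of the classes are structurally stable.
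\end{example}

\end{document}
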